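# The Number of Nondominated Extreme Points in Radiotherapy Treatment Planning with Two and Three Beams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao and Ehrgott formulate beam intensity optimization as a linear programme with three objectives, and find that its exact nondominated set can be too large to compute. We ask how many beams are needed for this to happen, assuming that a voxel receives dose from at most one bixel of each beam. With two beams, m voxels and n bixels, we prove that the worst-case number of nondominated extreme points is $2^{\Theta(\log^3(m+n))}$. With three beams it can be $2^{\Omega(n)}$. Both lower bounds occur for a ring-shaped tumour around a critical organ, after an arbitrarily small, suitably chosen change of the nonzero dose coefficients. The two-beam result rests on matching upper and lower bounds for multiobjective linear programmes in which a fixed number of objectives are variables and each inequality contains at most two further variables.

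**Keywords:** Multiobjective linear programming, radiotherapy treatment planning, two variables per inequality, parametric shortest path.

## 1 Outline

Shao and Ehrgott (2008) give two reasons for solving their treatment planning model only approximately: the nondominated set has very many extreme points, and the dose matrix is imprecise. Their cases use 72 beams. We show that in the worst case two beams already cause superpolynomial growth and three cause exponential growth, and that an arbitrarily small error in the dose matrix suffices to produce it.

In Section 2 we bound the number of nondominated extreme points of programmes with two variables per inequality. In Section 3 we show that the bound is tight up to the constant in the exponent. Section 4 introduces the planning model and a phantom. The results on two and three beams are stated in Theorem 3 and proved in Section 5, and Section 6 concludes. Logarithms are to base 2.

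## 2 Multiobjective Linear Programmes with Two Variables per Inequality

We consider multiobjective linear programmes (MOLPs) of the form

$$\min\{t : G\xi \leqq Ht+b\}, \tag{1}$$

with variables $t\in\mathbb R^p$ and $\xi$. There are $N\geqq2$ inequalities, and every row of $G$ has at most two nonzero entries. The feasible set in objective space is the set $Y$ of all $t$ for which the inequalities have a solution $\xi$. We assume that $Y$ is nonempty and bounded.

**Definition 1** *A point $t\in Y$ is nondominated if there is no $t'\in Y\setminus\{t\}$ with $t'\leqq t$. The set of nondominated extreme points of $Y$ is denoted by $Y_{NE}$.*

General parametric linear programmes can have exponentially many breakpoints (Murty, 1980). This remains so with two variables per inequality if the objectives are arbitrary linear functions of $\xi$ (Gärtner *et al.*, 2013). The special form of the objectives in (1) therefore matters.

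The closest earlier work concerns parametric shortest paths, which correspond to inequalities $\xi_v\leqq\xi_u+c(t)$. With one parameter the worst-case number of breakpoints is $2^{\Theta(\log^2N)}$ (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001). Upper bounds for several parameters are due to Gajjar and Radhakrishnan (2019), Barth *et al.* (2022), and Chillara, Gajjar and Raja (see arXiv:2612.23316). Nelson (1978) treats general coefficients, but no parameters. We know of no earlier bounds for (1) that go beyond these special cases.

**Definition 2** *A gain system is a directed graph, with loops and parallel arcs allowed, in which each arc $e=(u,v)$ carries a map $y\mapsto g_ey+c_e(t)$. Here the gain $g_e$ is positive and $c_e$ is affine. The arc stands for the inequality $\xi_v\leqq g_e\xi_u+c_e(t)$. The map of a walk is the composition of the maps of its arcs.*

### 2.1 Reduction to a Gain System

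Since $Y$ is a polytope, we can add large bounds on all $|\xi_v|$ without changing $Y$. Next we double the variables as in Edelsbrunner *et al.* (1989). We replace $a\xi_u+a'\xi_v\leqq c(t)$ by

$$a\xi_u^++a'\xi_v^+\leqq c(t),\quad -a\xi_u^--a'\xi_v^-\leqq c(t)\qquad\text{if } aa'\leqq0,$$

$$a\xi_u^+-a'\xi_v^-\leqq c(t),\quad -a\xi_u^-+a'\xi_v^+\leqq c(t)\qquad\text{if } aa'>0.$$

Solutions are converted by $\xi^\pm=\pm\xi$ in one direction and by $\xi=(\xi^+-\xi^-)/2$ in the other.

Each inequality with two variables is now an arc. The inequalities $\xi_v\leqq c$, $\xi_v\geqq c$ and $0\leqq c$ are loops with maps $(y+c)/2$, $2y-c$ and $y+c$. We also add an identity loop at each node. The result is a gain system with $n'=O(N)$ nodes and $N'=O(N)$ arcs, in which every variable has an upper bound.

Let $f^l_{uv}(y,t)$ be the minimum of the maps of all walks from $u$ to $v$ with at most $l$ arcs, or $+\infty$ if there is none. The following is a variant of the criterion of Shostak (1981).

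**Proposition 1** *Let $l\geqq n'$. Then $t\in Y$ if and only if, for all nodes $u,v$, there are $y,z\in\mathbb R$ with*

$$y\leqq f^l_{uu}(y,t),\qquad z\leqq f^l_{uv}(y,t),\qquad z\leqq f^l_{vv}(z,t). \tag{2}$$

**Proof:** For necessity take $y=\xi_u$ and $z=\xi_v$. For sufficiency we omit $l$ and $t$ from the notation. The set $I_v=\{y:y\leqq f_{vv}(y)\}$ is a nonempty closed interval with a finite right endpoint $\bar y_v$. By (2) and monotonicity, $f_{uv}(\bar y_u)\geqq\inf I_v$. Put $\xi_v=\min_u f_{uv}(\bar y_u)$, and choose a starting node and a walk that attain this minimum with as few arcs as possible.

Suppose that the walk has $l$ arcs. Then it contains a closed subwalk at some node $w$, which it enters with a value $y\geqq\inf I_w$. If $y>\bar y_w$, starting at $w$ with the value $\bar y_w$ gives a smaller result. Otherwise $y\in I_w$, and deleting the closed subwalk does not increase the result. Both cases contradict the choice of the walk.

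Hence the walk has fewer than $l$ arcs. We may therefore append any arc leaving $v$, which shows that $\xi$ satisfies the inequality of that arc. □

### 2.2 An Upper Bound

We combine the doubling argument of Gusfield and Nelson with a subdivision of parameter space, as is customary for shortest paths with several parameters.

**Theorem 1** *The set $Y$ of (1) can be described by $2^{O(p\log^3N)}$ linear inequalities. In particular, $|Y_{NE}|\leqq2^{O(\log^3N)}$ for fixed $p$.*

**Proof:** Let $k=\lceil\log n'\rceil$. For fixed $t$, each finite $f^l_{uv}$ is increasing, concave and piecewise linear in $y$, and

$$f^{2l}_{uv}=\min_w\, f^l_{wv}\circ f^l_{uw}.$$

Doubling $l$ thus multiplies the largest number of pieces by at most $2n'$. For $l=1,2,4,\dots,2^k$ there are at most $B=N'(2n')^k=2^{O(\log^2N)}$ pieces.

Put $J=2n'^2(n'B^2)^3$. We claim that for $j=0,\dots,k$ the space $\mathbb R^p$ can be partitioned into at most $(2J+1)^{pj}$ cells, such that on each cell every $f^{2^j}_{uv}$ is the minimum over a fixed list of at most $B$ walks. For $j=0$ we list the arcs.

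Given a cell for $j$, concatenation yields at most $n'B^2$ candidate walks for each pair $u,v$. Their maps are lines $g_iy+c_i(t)$ whose slopes do not depend on $t$. We break ties between identical lines by a fixed order. Which lines contribute a piece to the minimum is then determined by the signs of

$$c_1(t)-c_2(t)\quad\text{for pairs with } g_1=g_2,$$

$$(g_3-g_1)c_2(t)-(g_3-g_2)c_1(t)-(g_2-g_1)c_3(t)\quad\text{for triples with } g_1<g_2<g_3.$$

Over all $u,v$ these are at most $J$ affine functions on $\mathbb R^p$, so they have at most $(2J+1)^p$ sign vectors. We subdivide the cell by sign vector and keep the contributing walks, of which there are at most $B$ per pair. This proves the claim.

On a final cell, each system (2) consists of at most $3B$ linear inequalities. Fourier–Motzkin elimination of $y$ and $z$ gives at most $(3B)^4$ inequalities in $t$. They are valid on all of $Y$, because the inequality of any walk is implied by the system. By Proposition 1, every $t\notin Y$ violates one of the inequalities belonging to its own cell. Hence

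$$(2J+1)^{pk}\,n'^2(3B)^4=2^{O(p\log^3N)}$$

inequalities describe $Y$. Each extreme point is determined by $p$ of them. □

## 3 A Matching Lower Bound

A *network* is an acyclic gain system with a source and a sink, in which every arc lies on a source–sink path and all such paths have the same number of arcs. This number is the *depth*. The *transfer function* is the minimum of the maps of these paths. Connecting networks in series composes their transfer functions, and connecting networks of equal depth in parallel takes their minimum.

We use the following result of Carstensen (1983); see also Gajjar and Radhakrishnan (2019, Theorem 1). For all large $q$ there is an acyclic graph with at most $q$ arcs and with arc lengths $a_ey+b_e$, whose shortest source–sink distance has $2^{\Omega(\log^2q)}$ linear pieces as a function of $y$.

Two functions of one variable *cross* at a point if they have the same value there and are affine nearby with different slopes.

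**Proposition 2** *For all large $q$ and every $\kappa>1$ there are two networks of equal depth, each with at most $q^2$ arcs, with the following properties. Their maps do not depend on $t$, their gains lie in $[1/\kappa,\kappa]$, and their transfer functions $\phi,\phi'$ cross at $M$ or more points, where $M=2^{\Omega(\log^2q)}$ depends only on $q$.*

**Proof:** Take Carstensen's graph and choose points $y_1<\dots<y_K$, one in the interior of each piece. After a small generic change of the $b_e$, the shortest path $\Pi_i$ at $y_i$ is unique. It still has the slope of the $i$th piece, so $\Pi_i\ne\Pi_{i+1}$. Therefore some arc $e^*$ lies on exactly one of $\Pi_i,\Pi_{i+1}$ for at least $(K-1)/q$ indices $i$.

Let $D$ be the union of the paths through $e^*$, and let $D'$ be the union of the paths avoiding it. By acyclicity, every source–sink path of $D$ uses $e^*$. The distance in $D$ minus the distance in $D'$ is negative at $y_i$ if $e^*\in\Pi_i$, and positive otherwise.

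Give arc $e$ the map $y+\rho(a_ey+b_e)$. Subdivide arcs along a topological order of the original graph, using identity maps, so that both graphs become networks of the same depth. Each transfer function equals $y$ plus $\rho$ times the distance, up to $O(\rho^2)$. For small $\rho>0$ the gains are as required, and $\phi-\phi'$ changes sign at least $(K-1)/q$ times.

Finally, add a small generic constant to the maps of the arcs that enter the sink of $D$. The sign changes persist, and every zero of $\phi-\phi'$ is now a crossing. □

The main step shows that crossings can be multiplied. We call $t^*\in\mathbb R^2$ a *corner* of two functions $f(y,t)$ and $f'(y,t)$ if both vanish at $(0,t^*)$, both are affine near this point, and their gradients with respect to $t$ are linearly independent there.

For $s>0$ let $\phi_s(y)=s\phi(y/s)$. This is the transfer function obtained by multiplying all constant terms by $s$. Define $\phi'_s$ likewise. Compositions below act on $y$, with $t$ fixed.

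**Proposition 3** *If $f,f'$ have $K$ corners and $s>0$ is small enough, then*

$$f'\circ\phi_s\circ f\qquad\text{and}\qquad f'\circ\phi'_s\circ f \tag{3}$$

*have at least $KM$ corners.*

**Proof:** For a corner $t^*$ we have $f=gy+\ell(t)$ and $f'=g'y+\ell'(t)$ near $(0,t^*)$, with $g,g'>0$. Here $(\ell,\ell')$ are affine coordinates centred at $t^*$. For small $s$ and $t$ near $t^*$, the functions (3) at $y=0$ are

$$g'\phi_s(\ell)+\ell'\qquad\text{and}\qquad g'\phi'_s(\ell)+\ell'.$$

Let $\phi,\phi'$ cross at $y_i$ with slopes $\sigma_i\ne\sigma_i'$. Both functions vanish at $(\ell,\ell')=(sy_i,-g's\phi(y_i))$. Near this point they are affine in $(y,t)$, and their gradients with respect to $(\ell,\ell')$ are $(g'\sigma_i,1)$ and $(g'\sigma_i',1)$. This gives $M$ corners, which tend to $t^*$ as $s\to0$. For small $s$, those belonging to different $t^*$ are distinct. □

**Example 1** *The functions $\phi(y)=\min\{2y+1,\,y/2+1\}$ and $\phi'(y)=y$ cross at $-1$ and $2$. The pair $y+t_1$, $y+t_2$ has the single corner $(0,0)$. With $s=1$, the pair (3) has the corners $(-1,1)$ and $(2,-2)$. Further applications of Proposition 3 give $4,8,16,\dots$ corners.*

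**Proposition 4** *For all large $q$ and every $\epsilon>0$ there is a gain system with $p=2$, at most $3q^3$ arcs and the following properties.*

1. *The nodes form a cycle of layers $V_0,V_1,\dots,V_\Lambda=V_0$, and each node has an outgoing arc. Every arc leads from some $V_{k-1}$ to $V_k$ and has a map $g_ey+c_e+\pi_k(t)$ with $|g_e-1|\leqq\epsilon$ and $|c_e|\leqq\epsilon$. Here $\pi_k\in\{0,t_1,t_2\}$, and $\sum_k\pi_k=\nu(t_1+t_2)$ for an integer $\nu\geqq1$.*
2. *The set of $t$ for which the system is solvable has $2^{\Omega(\log^3q)}$ extreme points with $\|t\|_\infty\leqq\epsilon$. This bound is uniform in $\epsilon$.*
3. *If the system is solvable for $t$, it has a solution with $\|\xi\|_\infty\leqq2\Lambda(\epsilon+\|t\|_\infty)$.*

**Proof:** Choose $\kappa>1$ such that $\Gamma=\kappa^{3q^3}\leqq1+\min\{\epsilon,1\}$. Start from the single arcs $y+t_1$ and $y+t_2$, and apply Proposition 3 $d=\lfloor\log q\rfloor$ times. Each step takes a bound $a$ on the number of arcs to $2a+q^2$. The two final networks therefore have at most $2^d(q^2+1)$ arcs each, and they have at least $M^d=2^{\Omega(\log^3q)}$ corners.

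By (3), the two networks have the same depth and depend on $t$ in the same way at each level. Each of $t_1,t_2$ occurs at $\nu=2^{d-1}$ levels. Connect the networks in parallel, and let $F$ be the resulting transfer function. Every corner is an extreme point of $\{t:F(0,t)\geqq0\}$.

Add two arcs from the sink to the source, with maps $\Gamma y$ and $y/\Gamma$. If a solution has the value $y$ at the source and $z$ at the sink, then

$$\max\{\Gamma y,y/\Gamma\}\leqq z\leqq F(y,t)\leqq F(0,t)+\max\{\Gamma y,y/\Gamma\},$$

because all path gains lie in $[1/\Gamma,\Gamma]$. Hence $F(0,t)\geqq0$. Conversely, if $F(0,t)\geqq0$, we obtain a solution by giving the source the value 0 and every other node the least value produced by a path from the source.

Multiplying all constant terms by a small positive number scales the set of feasible $t$ by that number. This gives the bounds on the $c_e$ and on the extreme points. The solution just described then satisfies point 3. □

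**Theorem 2** *For $p=2$ and all large $N$ there is an MOLP (1) with $N$ inequalities and $|Y_{NE}|\geqq2^{\Omega(\log^3N)}$.*

**Proof:** Apply Proposition 4 with $\epsilon=1$ and $q=\Theta(N^{1/3})$. Increasing $t$ preserves solvability, so the extreme points in point 2 are nondominated. They remain nondominated extreme points when we add the bounds $|t_1|,|t_2|\leqq2$. □

## 4 Application: Radiotherapy Treatment Planning

### 4.1 The Number of Beams

The effect of the number of beams on plan quality is studied by Bortfeld (2010). We are not aware of results on its effect on the size of the nondominated set. A change in behaviour between two and three directions is familiar from discrete tomography (Gardner *et al.*, 1999) and from transportation polytopes (De Loera and Onn, 2006). Our three-beam construction is in this spirit, and its hexagons are the switching components of discrete tomography. The constructions in those papers prescribe line sums or entries freely. Here the anatomy and the prescription are fixed, and only small changes to the dose coefficients are available.

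### 4.2 The MOLP Model and a Ring Phantom

Let $x\in\mathbb R^n$ be the bixel intensities, and let $A\in\mathbb R^{m\times n}$ be the nonnegative dose matrix. Its rows form blocks $A_T,A_C,A_N$ for the tumour, the critical organs and the normal tissue. The model of Shao and Ehrgott (2008), with finite bounds, is

$$\begin{array}{ll}\min&(\alpha,\beta,\gamma)\\ \text{s.t.}& TLB-\alpha\mathbf 1\leqq A_Tx\leqq TUB,\\ &A_Cx\leqq CUB+\beta\mathbf 1,\qquad A_Nx\leqq NUB+\gamma\mathbf 1,\\ &0\leqq\alpha\leqq\alpha UB,\quad-\min CUB\leqq\beta\leqq\beta UB,\quad0\leqq\gamma\leqq\gamma UB,\quad x\geqq0.\end{array}\tag{4}$$

We define $Y$ and $Y_{NE}$ as before. If scatter is neglected, a voxel receives dose from at most one bixel per beam. With two beams, (4) is then of the form (1).

For the lower bounds we use a discrete version of the ring geometry of Brahme *et al.* (1982).

**Definition 3** *Let $r\in\{2,3\}$ and let $h$ be a positive integer. The voxels of the ring phantom are the points $v\in\mathbb Z^3$ with $v_1+v_2+v_3=0$ and $\|v\|_\infty\leqq8h$. The critical organ is given by $\|v\|_\infty\leqq h$ and the tumour by $2h<\|v\|_\infty\leqq7h$. The rest is normal tissue.*

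*Beam $k\in\{1,\dots,r\}$ has a bixel $(k,z)$ for each integer $|z|\leqq8h$. In the nominal matrix $A^0$, this bixel has the entry 1 for the voxels with $v_k=z$, and 0 for the others. A $\delta$-perturbation has the same zeros as $A^0$, and its other entries lie in $[1-\delta,1+\delta]$.*

Thus parallel beams cross a planar grid, with $n=\Theta(h)$ and $m=\Theta(h^2)$. We take uniform bounds from the prostate case of Shao and Ehrgott:

$$TUB=90.64,\quad TLB=85.36,\quad CUB=45,\quad NUB=0,$$
$$\alpha UB=42.68,\quad \beta UB=30,\quad \gamma UB=100.64.$$

Write $U=TUB$, $L=TLB-\alpha$ and $C=CUB+\beta$. A bixel is *inner* if $|z|\leqq h$ and *outer* otherwise. A tumour voxel lies on at most one inner bixel. We call it *shadowed* if it lies on one, and *open* otherwise.

Let $x(C)$ be the plan with intensity $C/r$ on inner and $U/r$ on outer bixels. Under $A^0$ it gives the dose $C$ to organ voxels, $U$ to open voxels, and

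$$L(C)=\frac{(r-1)U+C}{r}$$

to shadowed voxels.

**Proposition 5** *Let $0\leqq\delta<1$ and $0\leqq C\leqq75$. For any $\delta$-perturbation, the largest minimum tumour dose compatible with the upper dose bounds $U$, $C$ and $\gamma UB$ lies between $\frac{1-\delta}{1+\delta}L(C)$ and $\frac{1+\delta}{1-\delta}L(C)$.*

**Proof:** The plan $x(C)/(1+\delta)$ gives the lower bound. For the upper bound it suffices to find $r$ shadowed voxels whose nominal doses, for every plan, have the same sum as those of one organ voxel and $r-1$ open voxels.

For $r=2$ take $(v_1,v_2)\in\{0,3h\}^2$. For $r=3$ let

$$Z^0=3h\begin{pmatrix}0&0&0\\1&1&-2\\-1&-1&2\end{pmatrix},$$

and let entry $(i,j)$ specify a bixel of beam $k\equiv i+j\pmod 3$. The three bixels of any row or column meet in a voxel. The rows give one organ voxel and two open voxels, and the columns give three shadowed voxels. The rows and the columns use the same nine bixels. □

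For the nominal matrix, the tradeoff between tumour and organ is therefore a line segment.

## 5 Results

**Theorem 3** *There are constants $c>0$ and $h_0$ such that the following holds for the MOLP (4).*

1. *If each row of $A$ has at most two nonzero entries, then $|Y_{NE}|\leqq2^{O(\log^3(m+n))}$, for any anatomy and prescription.*
2. *For all $h\geqq h_0$ and $\delta>0$, some $\delta$-perturbation of the two-beam ring phantom has $|Y_{NE}|\geqq2^{c\log^3h}$.*
3. *For all $h\geqq h_0$ and $\delta>0$, some $\delta$-perturbation of the three-beam ring phantom has $|Y_{NE}|\geqq2^{ch}$.*

Point 1 is Theorem 1 with $p=3$. For points 2 and 3 we may assume $\delta\leqq1/10$. We work near $C_0=U/2$, $L_0=L(C_0)$ and $x^0=x(C_0)$.

The *active inequality* of a voxel is "dose $\leqq C$" for an organ voxel, "dose $\leqq U$" for an open voxel, and "dose $\geqq L$" for a shadowed voxel. We shall select a set $S$ of organ and tumour voxels and choose their nonzero entries in $[1-\delta,1+\delta]$. Outside $S$ we always use the entries $1-\delta$ for organ and open voxels, $1+\delta$ for shadowed voxels, and 1 for normal tissue. Let $W$ be the set of $(L,C)$ for which the active inequalities of $S$ have a solution $x\in\mathbb R^n$.

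**Proposition 6** *There is $\epsilon_0>0$, depending only on $\delta$, with the following property. Let $\Omega$ be an open set within distance $\epsilon_0$ of $(L_0,C_0)$. Suppose that for each $(L,C)\in W\cap\Omega$ the active inequalities of $S$ have a solution with $\|x-x^0\|_\infty\leqq\epsilon_0$. Then $|Y_{NE}|$ is at least the number of extreme points of $W$ in $\Omega$.*

**Proof:** Fix $\gamma=\gamma UB$. At $(x^0,L_0,C_0)$, every remaining constraint other than the active inequalities of $S$ has a slack bounded below in terms of $\delta$. Indeed:

- The other active inequalities have slack at least $\delta C_0$.
- Shadowed voxels receive at most $1.1\cdot5U/6<U$, and open voxels receive at least $0.9U>L_0$.
- Normal tissue receives at most $U<\gamma UB$.
- We have $x^0\geqq(U/6)\mathbf 1$, and $\alpha,\beta$ lie strictly between their bounds.

Each row of $A$ has at most three nonzero entries, so these constraints remain strict within a distance $\epsilon_0$ that depends only on $\delta$. Hence the projection $\bar Y$ of $Y$ onto the first two objectives, written in the coordinates $(L,C)$, agrees with $W$ on $\Omega$.

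Let $z=(\alpha,\beta)$ be an extreme point of $\bar Y$ corresponding to a point of $\Omega$. If $z'\in\bar Y$ dominated $z$, then $z+s(z-z')\in\bar Y$ for small $s>0$, and $z$ would not be extreme. So $z$ is nondominated in $\bar Y$. The point of $Y$ above $z$ with the least $\gamma$ therefore belongs to $Y_{NE}$. □

### 5.1 Two Beams

**Proof of Theorem 3, point 2:** Take the system of Proposition 4 with $q=\lfloor(h/3)^{1/3}\rfloor$ and with $\epsilon$ to be chosen. It has at most $h$ arcs and at most $h$ nodes. In this proof, implied constants may depend on $h$ but not on $\epsilon$.

Put $\sigma=U+C-2L$, and define $t$ by

$$\nu(t_1+t_2)=\Lambda\sigma,\qquad t_1-t_2=C-C_0.$$

This is an affine change of coordinates that takes $(L_0,C_0)$ to 0. Let $\psi_k=k\sigma-(\pi_1+\dots+\pi_k)$. Then $\psi_0=\psi_\Lambda=0$, so we can substitute $x_v=C_0/2+\xi_v+\psi_k$ for $v\in V_k$. The inequality of an arc $e=(u,v)$ into $V_k$ becomes

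$$x_v\leqq x_u+\sigma+c_e+(g_e-1)(x_u-C_0/2-\psi_{k-1}).$$

The right-hand side is affine in $(x_u,L,C)$, and $U$ is a nonzero constant. We can therefore write the inequality as

$$x_v\leqq g_ex_u+w_UU+w_CC-2w_LL, \tag{5}$$

where $w_U,w_C,w_L$ depend on $e$ and equal $1+O(\epsilon)$.

Assign distinct bixels $(1,z)$ with $1\leqq z\leqq h$ to the nodes. To each arc assign three bixels of its own:

- a bixel $(2,z)$ with $2h<z\leqq3h$, with intensity $x'$;
- a bixel $(1,z)$ with $2h<z\leqq3h$, with intensity $x''$;
- a bixel $(2,z)$ with $-h\leqq z\leqq-1$, with intensity $x'''$.

Select the four voxels at which the pairs of bixels below meet. They are, in order, shadowed, open, shadowed, and in the organ. Choose their entries so that their active inequalities are equivalent to

$$g_ex_u+x'\geqq w_LL,\quad x''+x'\leqq w_UU,\quad x''+x'''\geqq w_LL,\quad x_v+x'''\leqq w_CC. \tag{6}$$

All these entries are $1+O(\epsilon)$, and different arcs use different voxels.

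The inequalities (6) imply (5). Conversely, if (5) holds, solving the first three as equations for $x',x'',x'''$ gives a solution of (6). Hence $W$ is the set of feasible $t$, in the new coordinates.

Use the solution from point 3 of Proposition 4, and keep the intensities of $x^0$ on unused bixels. The resulting plan satisfies

$$\|x-x^0\|_\infty=O(\epsilon+|L-L_0|+|C-C_0|).$$

So Proposition 6 applies to a small neighbourhood $\Omega$ of $(L_0,C_0)$ for all small $\epsilon$. If $\epsilon$ is small enough, the matrix is a $\delta$-perturbation and $2^{\Omega(\log^3h)}$ extreme points of $W$ lie in $\Omega$. □

### 5.2 Three Beams

Here we build a linear system into the dual problem. For an integer $K\geqq1$, consider nonnegative variables $s_k$ $(-2K-6\leqq k\leqq K)$ and $a_k$ $(0\leqq k\leqq K)$ satisfying

$$s_{k-1}=2s_k\quad(-2K-6<k\leqq K),\qquad a_k\leqq a_{k-1},\quad a_k+a_{k-1}\leqq s_{k-1}\quad(1\leqq k\leqq K). \tag{7}$$

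Put $b=a_0-\sum_{k=1}^K2^{-k}a_k$. The next statement is the familiar sawtooth approximation of the parabola (see Yarotsky, 2017).

**Proposition 7** *If $s_0=1$, then $0\leqq a_k\leqq2^{-k}$ and $a_0^2\leqq b\leqq1$. For each $a_0\in2^{-K}\mathbb Z\cap[0,1]$ some solution of (7) with $s_0=1$ has $b=a_0^2$.*

**Proof:** We have $a_0\leqq1$ and $a_k\leqq\bar a_k\leqq2^{-k}$, where $\bar a_k=\min\{a_{k-1},2^{1-k}-a_{k-1}\}$. With $e_k=a_k(2^{-k}-a_k)$ it follows that

$$e_{k-1}=\bar a_k(2^{1-k}-\bar a_k)\geqq a_k(2^{1-k}-a_k)=2^{-k}a_k+e_k.$$

Summation gives $b\geqq a_0^2+e_K\geqq a_0^2$. If $a_0\in2^{-K}\mathbb Z$ and we take $a_k=\bar a_k$ throughout, then $a_K\in\{0,2^{-K}\}$ and equality holds. □

A *hexagon* is an integer $3\times3$ matrix $Z$ with zero row and column sums and with $|Z_{ij}|<h$. Its entry $(i,j)$ specifies the bixel $(k,Z^0_{ij}+Z_{ij})$, where $k\equiv i+j\pmod3$. Since the entries of $Z^0$ are multiples of $3h$, entries with different values specify different bixels.

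As in Proposition 5, the rows of a hexagon give an organ voxel and two open voxels, which we say have types $P_1,P_2,P_3$. The columns give shadowed voxels of types $Q_1,Q_2,Q_3$.

Each variable of (7) receives a hexagon, called its *frame*. The six voxels of the frame are its *ports*, and they are not selected. We use two further kinds of hexagon.

- A *link* joins two ports of different frames, which must be both rows or both columns and have different types. It is the unique hexagon containing these two rows or columns. Its other four voxels are selected.
- A *stub* at a port is formed in the same way, with a port of a new auxiliary frame that is used for nothing else. All its voxels except the original port are selected.

For each constraint of (7) we link the source ports to the target port as in Table 1. Every port of a variable that does not appear in the table receives one stub.

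Table 1: Links and stubs for the constraints (7).

| Constraint | Target | Sources | Stub at target |
|---|---|---|---|
| $s_{k-1}=2s_k$ | $P_1$ of $s_{k-1}$ | $P_2$ and $P_3$ of $s_k$ | no |
| $a_k\leqq a_{k-1}$ | $P_1$ of $a_{k-1}$ | $P_2$ of $a_k$ | yes |
| $a_k+a_{k-1}\leqq s_{k-1}$ | $Q_1$ of $s_{k-1}$ | $Q_2$ of $a_k$, $Q_3$ of $a_{k-1}$ | yes |

**Proposition 8** *There is $c'>0$ such that for $K\leqq c'h$ the frames can be chosen so that the following numbers are pairwise distinct and have modulus less than $h$: all entries of all frames, and the three remaining entries of every link and stub.*

**Proof:** There are $O(K)$ frames, and each takes part in a bounded number of links and stubs. Choose them one at a time, taking the upper left $2\times2$ block from $\{1,\dots,\Delta\}^4$. All numbers in question then have modulus at most $8\Delta$.

Choosing a frame $Z$ fixes boundedly many new numbers. They have the form $Z_{ij}$ or $-Z_{ij}-\zeta$, where $\zeta$ is an entry of an earlier frame. Two new numbers of the second form with the same $Z_{ij}$ use different earlier entries, because the pair of entries determines the two ports. By induction, such numbers are distinct.

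Every other possible coincidence is a nontrivial affine equation in the four free entries. To see this, note that for any two positions there is a matrix with zero row and column sums that vanishes at the second but not at the first. There are $O(K)$ such equations, and each excludes at most $\Delta^3$ choices. Hence $\Delta=O(K)$ suffices. □

Call weights $y\geqq0$ on $S$ *balanced* if, on every bixel, the selected $P$-voxels have the same total weight as the selected $Q$-voxels.

**Proposition 9** *The balanced weights correspond linearly and bijectively to the solutions of (7). The total weight $\mu$ is the same for all six types. If $s_0=1$, then $\mu_0\leqq\mu\leqq\mu_0+10$ for a constant $\mu_0\geqq64\cdot4^K$.*

**Proof:** Consider a bixel of a link or stub $H$ that does not belong to the frame of a variable. By Proposition 8 it meets exactly two selected voxels, namely one row and one column of $H$. These bixels connect all selected voxels of $H$. Balance on them means that these voxels have a common weight $y_H$.

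Let the *load* of a port be the sum of $y_H$ over the links and stubs attached to it. Balance on bixel $(i,j)$ of the frame of a variable means that its ports $P_i$ and $Q_j$ have equal loads. So all six ports of the frame have the same load, which we take as the value of the variable. By Table 1, each link then has the weight of its source variable. The equations at the targets are exactly (7), with the stubs as slack variables. This proves the bijection.

Let $\Sigma$ be the sum of all variables. Each link and stub has one voxel of each type, which is selected unless it is a port of a variable. Hence each type has the total weight

$$\mu=\sum_Hy_H-\Sigma=5\Sigma-\sum_{H\text{ link}}y_H.$$

The second equality holds because the loads add up to $6\Sigma$, with links counted twice. Each variable is the source of at most three links, so its coefficient in $\mu$ lies between 2 and 5. For $s_0=1$ the $s_k$ contribute a constant $\mu_0\geqq2^{2K+6}$, and $\sum_ka_k\leqq2$. □

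**Proof of Theorem 3, point 3:** Let $K=\lfloor c'h\rfloor$. Give all three nonzero entries of a selected voxel $v$ the value $1/(1+\eta\theta_v)$, where $\eta>0$ is small.

The stub at port $Q_1$ of $a_k$ has weight $a_k$, and its voxels of types $P_1$ and $P_2$ are selected. Let $\theta$ vanish outside these voxels. For any $\omega>0$ we can choose its values so that all balanced $y$ satisfy

$$\sum_{v\text{ of type }P_1}\theta_vy_v=-\frac{2a_0}{\omega},\qquad\sum_{v\text{ of type }P_2}\theta_vy_v=\frac1U\Big(\frac{2C_0a_0}{\omega}+b\Big).$$

Multiply the active inequality of $v$ by $1+\eta\theta_v$, so that its left-hand side is the nominal dose. Put $\lambda=(C-C_0)/\omega$. By Farkas' lemma, $(L,C)\in W$ if and only if all balanced $y$ satisfy

$$\mu\,(C+2U-3L)\geqq\eta\,(2\lambda a_0-b).$$

Nonzero solutions of (7) have $s_0>0$. Hence $W$ is given by

$$C+2U-3L\geqq\frac{\eta}{\mu_0}\Psi(\lambda),\qquad\Psi(\lambda)=\max\Big\{\frac{\mu_0}{\mu}(2\lambda a_0-b):\ (7),\ s_0=1\Big\}.$$

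The function $\Psi$ is convex and piecewise linear.

Let $\lambda\in2^{-K}\mathbb Z\cap[0,1]$. By Proposition 7, the maximum of $2\lambda a_0-b$ is $\lambda^2$, and $|2\lambda a_0-b|\leqq2$ throughout. Proposition 9 then gives

$$|\Psi(\lambda)-\lambda^2|\leqq20/\mu_0<4^{-K}/2.$$

The second differences of $\lambda^2$ on this grid equal $2\cdot4^{-K}$, so those of $\Psi$ are positive. Thus $\Psi$ has at least $2^{K-1}$ breakpoints in $(0,1)$, and each gives an extreme point of $W$.

It remains to apply Proposition 6. The plan $x^0$ violates the multiplied inequalities by $O(|L-L_0|+|C-C_0|+\eta\|\theta\|_\infty)$. Their coefficient matrix does not depend on $\omega$, $\eta$, $L$ or $C$. By Hoffman (1952), the distance from $x^0$ to the solution set, if that set is nonempty, is at most a fixed multiple of the largest violation. There is therefore a neighbourhood $\Omega$ of $(L_0,C_0)$ that meets the hypothesis of Proposition 6 whenever $\eta\|\theta\|_\infty$ is small.

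Choose $\omega$ so that $\Omega$ contains all $(L(C),C)$ with $C_0\leqq C\leqq C_0+\omega$. Then choose $\eta$ so small that $\eta\|\theta\|_\infty$ is as required, the matrix is a $\delta$-perturbation, and the $2^{K-1}$ extreme points lie in $\Omega$. □

## 6 Conclusion

For the model of Shao and Ehrgott without scatter, the worst-case number of nondominated extreme points is $2^{\Theta(\log^3(m+n))}$ with two beams and at least exponential in the number of bixels with three. For the three-beam phantom, counting bases gives the upper bound $2^{O(n\log n)}$. We leave the logarithmic gap in this exponent open.

The lower bounds carry over to the exact algorithm of Benson (1998). It starts from a tetrahedron, and a three-dimensional polytope with $F$ facets has at most $2F-4$ vertices. It therefore needs at least $|Y_{NE}|/2-2$ cuts, whatever the interior point. Yet by Proposition 5, the tradeoff between tumour and organ in our examples differs from a line segment only by a relative amount $O(\delta)$.

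Our perturbations are chosen adversarially, and we have not bounded their encoding length. The results make no claim about random errors or about clinical dose matrices. They do show that no positive bound on the error in the dose coefficients, however small, keeps the exact nondominated set of polynomial size.
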